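# The Limits of Hybrid Abductive Inductive Learning: a Trichotomy for Fixed Clause Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Abductive Inductive Learning extends Progol by explaining one example with several clauses. This paper determines the computational price of that extension for every fixed definite background theory and every fixed finite set of clause templates, provided that the open-ended constants of a hypothesis occur only in body literals supplied by the examples. Three cases arise. In the first, the bias can be pruned, without loss of expressiveness, until a single-clause covering loop is complete. In the second, finding a consistent hypothesis is NP-hard, but predicate invention yields a task on which Bottom Generalisation is complete. In the third, the problem is NP-hard under every change of representation within the same framework. The boundary between the last two cases is whether boundedly many clauses always suffice to explain one example. For function-free tasks the same boundary decides PAC learnability, assuming local pseudorandom generators of polynomial stretch. The trichotomy rests on a dichotomy for all pairs of target and learner representations. Upper bounds count a coverage test as one step, and are polynomial outright in the function-free case.

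## 1 Introduction

Inductive Logic Programming (ILP) constructs hypotheses that, together with a background theory, account for a set of examples. In *theory completion* the hypothesised predicates need not be the observed ones, so one example may depend on several missing clauses. Progol5 [MB00] learns one clause for each seed example by Bottom Generalisation [Mug95, Yam99]. Ray, Broda and Russo [RBR03] removed this restriction in HAIL, which abduces several atoms and generalises the resulting *Kernel Set*. They asked for precise completeness results, and expressed the hope that the larger hypothesis space could be searched by a system as practical as Progol. Later work has mainly addressed completeness. The question left is for which background theories multi-clause learning can be both complete and efficient.

This paper answers that question for *tasks* consisting of a fixed definite background theory and a fixed finite set of clause templates. The theory may use recursion and function symbols. The input is a set of labelled clauses over an unbounded vocabulary of constants, such as attribute values. The main restriction is that a hypothesis may use these constants only in body literals whose predicates are supplied by the examples. Counting coverage tests as single steps in upper bounds, three results are proved.

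1. Let examples be labelled in one task and fitted in another that is at least as expressive. The problem is polynomial if separate explanations of the positive examples can always be combined, and NP-hard otherwise (Theorem 1).
2. When the two tasks coincide, explanations can always be combined exactly when the bias can be pruned so that one clause explains each example, after the clauses without open-ended constants have been fixed (Theorem 2). So wherever multi-clause explanations are indispensable, fitting is NP-hard.
3. Some representation permits such combination exactly when the number of clauses needed for one example is bounded. In that case there is a representation for which Bottom Generalisation is complete (Theorem 3).

Together these give a trichotomy (Theorem 4). Once they are given an open vocabulary, the two worked examples of [RBR03] and the example of Yamamoto discussed there fall into its three different classes.

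Section 2 fixes the setting. Sections 3 and 4 prove the two halves of the dichotomy. Section 5 relates it to single-clause learning and Kernel Sets, and derives the trichotomy. Section 6 discusses earlier results, and Section 7 concludes.

## 2 Background

This section defines tasks and proves two elementary facts about them. The set {1,…,n} is written [n].

### 2.1 Tasks and Hypotheses

The language has finitely many predicate and function symbols, and two further infinite sets of constants, called *names* and *Skolem constants*. Two disjoint sets of predicates are fixed, called *target* and *descriptive* predicates. An *example* is a ground definite clause with a target head and a descriptive body. A non-ground example is replaced by its Skolemisation.

**Definition 1 (Task).** A *template* is a definite clause in which the symbol # may occur, but only as an argument of descriptive body atoms. A *task* T = (B, M) consists of a finite definite theory B and a finite set M of templates. Neither may contain a name or a Skolem constant, and no descriptive predicate may occur in a head. A *T-clause* is a template of M together with a name for each occurrence of #. A *T-hypothesis* is a finite set of T-clauses.

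Mode declarations [Mug95] with a bound on clause length give finitely many templates, and so define a task whenever # is used as above. Constants from a fixed finite set may be written anywhere in a template. An open collection of attributes is represented by the literal has(X,#).

A template or clause is *named* if it has an occurrence of # or of a name, respectively. The *core* of a hypothesis is the set of its clauses that are not named. A task has finitely many cores. A hypothesis is *over* C if its set of names, names(H), is included in C. It is *generic* if no name occurs twice in it.

A hypothesis H *covers* e if B ∪ H ⊨ e. Equivalently, the head of e has a finite derivation tree built from the body atoms of e and ground instances of clauses in B ∪ H. The *concept* ⟦H⟧ is the set of covered examples, and hypotheses with the same concept are *equivalent*.

Two tasks T and T′ always share their examples, but may have different background theories and auxiliary predicates. T′ *expresses* T if every T-hypothesis is equivalent to a T′-hypothesis.

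**Definition 2 (Fitting).** A *sample* is a pair (E⁺, E⁻) of finite sets of examples. A *T-solution* is a T-hypothesis that covers all of E⁺ and none of E⁻. FIT(T,T′) is the problem of finding a T′-solution of a sample that has a T-solution. It is called NP-hard if it is NP-hard to distinguish samples with a T-solution from samples with no T′-solution. FIT(T) abbreviates FIT(T,T).

The tasks are fixed and only the sample is input. In upper bounds, a coverage test counts as one step. For function-free tasks such tests take polynomial time. Lower bounds refer to ordinary polynomial time.

**Definition 3 (Width).** H is a *minimal cover* of e if H covers e and no proper subset of H does. The *width* of T is the supremum of the number of named clauses in a minimal cover, taken over all examples.

The BottomSet Bot(B,e) is the set of ground literals whose negations follow from B and the negation of e [Mug95]. It is immediate that a ground clause covering e is a subset of Bot(B,e), and that any clause θ-subsuming Bot(B,e) covers e. Bottom Generalisation is called *complete* for T if, whenever H covers e and B ⊭ e, some clause of H θ-subsumes Bot(B,e).

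### 2.2 Renaming

Let π be a finite partial map from names to names, not necessarily injective. The hypothesis πH is obtained by deleting every clause of H that has a name outside dom π, and applying π to the rest. The core is unchanged.

The same map acts on examples in the opposite direction. Given e, associate a new Skolem constant ĉ with each name c, and let ê result from replacing every c by ĉ. The example e^π is ê with further body atoms. These are all the atoms obtained from a body atom of ê by replacing some arguments ĉ with names d such that π(d) = c. Arities are fixed, so e^π is computable in polynomial time. Its names lie in dom π.

**Proposition 1 (Renaming).** *In every task the following hold.*

*(a) H covers e iff the clauses of H over the names of e cover e.*

*(b) H covers e^π iff πH covers e.*

*(c) If ⟦H′⟧ = ⟦H₁⟧ ∪ … ∪ ⟦H_m⟧, then ⟦πH′⟧ = ⟦πH₁⟧ ∪ … ∪ ⟦πH_m⟧. Here H′ may belong to a different task.*

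*Proof.* Descriptive atoms are never derived. So a clause can be used in a derivation only if all its names occur in the body of the example. This proves (a).

For (b), take a derivation for e^π from H. Every clause of H that it uses has its names in dom π. Simultaneously replace each ĉ by c and each d ∈ dom π by π(d). This sends the atoms of e^π to the corresponding atoms of e. It sends ground instances of a used clause h to ground instances of πh, and ground instances of B to ground instances of B. Hence πH covers e.

Conversely, take a derivation for e from πH, and replace every name c by ĉ. At each node that used a clause πh, the children corresponding to atoms with # are leaves. In the # positions of these leaves, write the names of h. The node is now a ground instance of h, and the altered leaves are body atoms of e^π. Hence H covers e^π.

Part (c) follows by applying (b) to each hypothesis. ∎

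**Proposition 2 (Grid).** *Suppose a minimal cover has core G and k ≥ 1 named clauses. For each n there are named clauses h_{i,a} (i ∈ [k], a ∈ [n]), with O(n) names in all, and examples e_A (A ⊆ [k]×[n]) with the following property. The hypothesis H_X = G ∪ {h_{i,a} : (i,a) ∈ X} covers e_A iff X ∩ A meets every row {i}×[n]. Each e_A is efficiently computable and has O(n^α) atoms, where α is the largest arity of a descriptive predicate.*

*Proof.* Let G ∪ {h₁,…,h_k} be a minimal cover of e. Let h_{i,a} have the template of h_i, with names chosen so that the whole family is generic. Let π_A be defined on the names of the clauses indexed by A, and send each such h_{i,a} to h_i. Put e_A = e^{π_A}. Then π_A H_X consists of G and those h_i whose row meets X ∩ A. By minimality this covers e only when every row is met. Apply Proposition 1(b). ∎

## 3 Hardness of Non-modular Tasks

This section introduces the criterion of the dichotomy and shows that a single violation of it, however large, makes fitting NP-hard.

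**Definition 4 (Modularity).** A sample is *piecewise solvable* in T if there is a finite non-empty family of T-hypotheses with a common core, such that none covers a negative example and every positive example is covered by one of them. The pair (T,T′) is *modular* if every sample that is piecewise solvable in T has a T′-solution.

Piecewise solvability is what a covering loop establishes when it explains each seed separately. The difficulty is that the separate explanations may interact once they are asserted together.

The reduction uses a theorem of Barto and Kozik, stated here for 3-SAT. For a 3-CNF formula F and a set W of its variables, let L(W) be the set of assignments to W that satisfy every clause of F whose variables lie in W.

**Proposition 3 (Layered Combinatorial Gap Theorem [BK22, Corollary 1]).** *For all m, d ≥ 1 there are k₀ ≥ … ≥ k_m ≥ 3 with the following property. Let F have at least k₀ variables. For each i and each set W of k_i variables, let I_i(W) ⊆ L(W) be non-empty and of size at most d. Suppose that for every chain W₀ ⊇ … ⊇ W_m with |W_i| = k_i, there are i < j such that some member of I_i(W_i) restricts to a member of I_j(W_j). Then F is satisfiable.*

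**Proposition 4 (Hardness).** *If T′ expresses T and (T,T′) is not modular, then FIT(T,T′) is NP-hard.*

*Proof.* Fix a sample S = ({e₀,…,e_m}, N) that is piecewise solvable in T and has no T′-solution. With at most one positive example, S would have a T-solution and hence a T′-solution. So m ≥ 1. Fix T-hypotheses H₀,…,H_m with a common core G such that H_i covers e_i and nothing in N.

Let C be the set of names in S and in the H_i. Let d be one more than the total number of occurrences of names in all the T′-clauses over C. Take k₀,…,k_m from Proposition 3.

Let F be a 3-CNF formula, padded to have at least k₀ variables. If L(W) is empty for some W of size k_i, then F is unsatisfiable and the reduction outputs S. Otherwise introduce a name ⟨i,f,c⟩ for each i, each f ∈ L(W) with |W| = k_i, and each c ∈ C. For a set J of pairs (i,f), let π_J send ⟨i,f,c⟩ to c when (i,f) ∈ J, and be undefined elsewhere. The reduction outputs the following examples.

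- *Positive.* For each i and each W of size k_i, the example e_i^{π_J} with J = {i}×L(W).
- *Negative.* Take any chain W₀ ⊇ … ⊇ W_m with |W_i| = k_i, and any sets I_i ⊆ L(W_i) such that no member of I_i restricts to a member of I_j for i < j. For each ν ∈ N, include ν^{π_J} with J = ⋃_i {i}×I_i.

All parameters other than F are constants, so this takes polynomial time.

*First suppose that s satisfies F.* Let H contain, for each i and each W of size k_i, the copy of H_i in which each c is renamed ⟨i, s|_W, c⟩. For a positive example, π_J H = H_i, so H covers it by Proposition 1(b). For a negative example, s|_{W_i} ∈ I_i holds for at most one i. Hence π_J H is either some H_i or G, and does not cover ν. So H is a T-solution.

*Now suppose that H′ is a T′-solution.* Fix i and W, and put J = {i}×L(W). Then π_J H′ is a hypothesis over C that covers e_i. For each of its clauses, choose one clause of H′ that π_J maps to it. Let I_i(W) consist of the assignments f that appear in the names of the chosen clauses, together with one arbitrary member of L(W). Then 1 ≤ |I_i(W)| ≤ d. Moreover, π_{J′}H′ covers e_i whenever J′ includes {i}×I_i(W).

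If F were unsatisfiable, Proposition 3 would give a chain along which no member of I_i(W_i) restricts to a member of I_j(W_j) for i < j. Put J = ⋃_i {i}×I_i(W_i). Then π_J H′ covers all of e₀,…,e_m. It covers no ν ∈ N, because ν^{π_J} is one of the negative examples. Thus π_J H′ is a T′-solution of S, which is a contradiction. So F is satisfiable. ∎

The hardness does not come from deduction. By Proposition 1(b), a coverage test on one of these samples reduces to a test of a hypothesis over C on an example of S. That is a lookup in a fixed finite table, so proposed solutions can be checked in polynomial time whatever the background theories are.

## 4 Tractability of Modular Tasks

This section shows that modularity bounds the width and yields a finite table for combining explanations. Let r and r′ be positive upper bounds on the number of occurrences of # in a template of T and of T′, respectively.

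**Proposition 5 (Unions).** *Let (T,T′) be modular.*

*(a) If K₁,…,K_m (m ≥ 1) are T-hypotheses over a finite set C with a common core, then ⟦K₁⟧ ∪ … ∪ ⟦K_m⟧ is the concept of a T′-hypothesis over C.*

*(b) The width of T is at most r′.*

*Proof.* (a) Suppose that each of the finitely many T′-hypotheses over C differs from the union on some example. Let ι be the identity on C. Hypotheses over C treat e and e^ι alike, so these examples can be chosen with names in C. Label them according to the union. The resulting sample is piecewise solvable, so it has a T′-solution. By Proposition 1(a) it has one over C, which contradicts the choice of the examples.

(b) Let a minimal cover have k ≥ 1 named clauses, and apply Proposition 2. Identify functions g : [k] → [n] with their graphs. Then H_g covers e_{g′} iff g = g′. Distinct non-empty sets of functions therefore give distinct unions of concepts ⟦H_g⟧. By (a), these 2^{n^k} − 1 unions are concepts of T′-hypotheses over one set of O(n) names. There are only 2^{O(n^{r′})} such hypotheses, so k ≤ r′. ∎

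Part (a) gives no method for constructing the union. The next result shows that it can be built by translating each piece separately.

**Proposition 6 (Translation).** *Let (T,T′) be modular, let G be a core of T, and let C be a finite set of names. There is a map K ↦ K′, from T-hypotheses over C with core G to T′-hypotheses, with the following properties. All the K′ have the same core, and names(K′) ⊆ names(K). For all m ≥ 1, all K₁,…,K_m and all finite partial maps σ₁,…,σ_m,*

⟦σ₁K₁′ ∪ … ∪ σ_mK_m′⟧ = ⟦σ₁K₁⟧ ∪ … ∪ ⟦σ_mK_m⟧.  (1)

*Proof.* For each n, make n copies of every K, on pairwise disjoint sets of new names. By Proposition 5(a), the union of their concepts is the concept of a T′-hypothesis U_n.

For a given copy of K, let λ rename its names back to names(K). Then λ sends that copy to K and every other copy to G. So ⟦λU_n⟧ = ⟦K⟧ by Proposition 1(c). Also, λU_n is over names(K) and has the core of U_n.

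Let q be the number of T′-hypotheses over C. For each K, some hypothesis K′ equals λU_n for at least n/q of the copies of K. This defines a map K ↦ K′ for every n. There are finitely many such maps, so one of them arises for infinitely many n. Fix that map.

To prove (1), take such an n with n ≥ qm. Choose distinct copies of K₁,…,K_m whose renamings λ_i satisfy λ_iU_n = K_i′. The maps σ_i∘λ_i have disjoint domains, so their union π is a partial map. Then πU_n includes every σ_iK_i′, while ⟦πU_n⟧ = ⋃_i ⟦σ_iK_i⟧ by Proposition 1(c). This proves ⊆ in (1).

Since K_i′ is equivalent to K_i, Proposition 1(c) also gives ⟦σ_iK_i′⟧ = ⟦σ_iK_i⟧. This proves ⊇. ∎

**Theorem 1 (Dichotomy).** *Let T and T′ be tasks such that T′ expresses T. If (T,T′) is modular, then FIT(T,T′) is solvable in polynomial time with coverage tests for T. Otherwise it is NP-hard.*

*Proof.* The second statement is Proposition 4. For the first, fix a set C of rr′ names, and store the finite map of Proposition 6 for every core G.

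Given a sample, do the following for each G. List the T-hypotheses over the names of the sample that have core G, have at most r′ named clauses, and cover no negative example. There are polynomially many. Suppose the list is non-empty and every positive example is covered by one of its members. Then write each member as σK with K over C, and return the union of the hypotheses σK′. By (1), this is a T′-solution.

If the sample has a T-solution with core G, then the test succeeds for that G by Propositions 1(a) and 5(b). ∎

## 5 Single-Clause and Multi-Clause Learning

This section identifies the modular tasks. It first keeps the representation fixed, and then allows the learner to change it.

### 5.1 Learning in the Given Representation

**Definition 5 (Clausewise Task).** T = (B,M) is *clausewise* if, for every core G, there are a core G\* and a set M\* ⊆ M of named templates such that

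(i) the task (B ∪ G\*, M\*) has width at most 1, and

(ii) every T-hypothesis with core G is equivalent to a hypothesis of that task.

If every template is named, this says that some subset of M is as expressive as M and never needs two clauses for one example. A clausewise task is solved by the loop in Figure 1. By (i), adding an acceptable clause never causes a negative example to be covered, so no choice of clause has to be undone. By (ii) and Proposition 1(a), the loop succeeds whenever the sample has a solution.

```
for each task (B ∪ G*, M*) of Definition 5 such that G* covers nothing in E-
    let H = G*
    while some e in E+ is not covered by H
        find an M*-clause h over the names of e such that
            G* ∪ {h} covers e and nothing in E-
        if there is none, go on to the next task
        let H = H ∪ {h}
    return H
report that there is no solution
```

**Fig. 1.** Single-Clause Covering Loop

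The next theorem shows that this loop already handles the whole tractable side of the dichotomy for FIT(T).

**Theorem 2 (Structure).** *(T,T) is modular iff T is clausewise.*

*Proof.* Suppose T is clausewise, and take a piecewise solution with core G. Replace its members by equivalent hypotheses of (B ∪ G\*, M\*). By (i), their union covers just the examples that some member covers. Together with G\* it is a T-solution.

For the converse, let (T,T) be modular. By Proposition 5(b), the width is at most r. Fix a set C₀ of r² names.

*Step 1: fixing the core.* Let 𝒞(G) be the class of concepts of hypotheses with core G. Each member of 𝒞(G) is a finite union of concepts ⟦σK⟧, where K is over C₀ and has core G. By Proposition 6 there is therefore a core φ(G) such that 𝒞(φ(G)) contains every finite non-empty union of members of 𝒞(G).

The sequence G, φ(G), φ(φ(G)), … eventually enters a cycle. If G\* lies on that cycle, then 𝒞(G\*) includes 𝒞(G) and is closed under union. Add G\* to B and delete the templates that are not named. The resulting task is modular and has only the empty core. It suffices to find M\* for this task, which is called T for the rest of the proof. Its width is again at most r.

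*Step 2: choosing the templates.* Let K ↦ K′ be the map of Proposition 6 for C₀, with T′ = T. Let M\* consist of the templates of those clauses h such that {h} is generic and, for some K over C₀,

h ∈ K′ and ⟦{h}⟧ = ⟦K⟧.

Since h is generic, every clause with its template has the form σh, where σ is defined on names(K). Also ⟦{σh}⟧ = ⟦σK⟧ by Proposition 1(c). So for any non-empty M\*-hypothesis {σ₁h₁,…,σ_mh_m}, equation (1) gives

⟦{σ₁h₁,…,σ_mh_m}⟧ ⊆ ⟦⋃_i σ_iK_i′⟧ = ⋃_i ⟦σ_iK_i⟧ = ⋃_i ⟦{σ_ih_i}⟧.

Thus (B,M\*) has width at most 1.

*Step 3: no concept is lost.* Let H cover an example e that the empty hypothesis does not cover. It will be shown that there is an M\*-clause h₀ over names(H) with e ∈ ⟦{h₀}⟧ ⊆ ⟦H⟧. By Step 2, the finite set of all M\*-clauses over names(H) whose concepts are included in ⟦H⟧ is then equivalent to H.

Call a pair (K,σ) *tight* if σ maps names(K) into names(H) and

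- σK covers e and ⟦σK⟧ ⊆ ⟦H⟧, and
- τK does not cover e for any proper restriction τ of σ.

A minimal cover of e inside H, with the identity map, is tight. In any tight pair, at most r clauses of σK suffice to cover e. Preimages of these clauses must involve all the names of K, so K has at most r² names.

Choose a tight pair with as many names as possible, and rename so that C = names(K) is included in C₀. Among the tight pairs with name set C, choose (K,σ) with ⟦K⟧ minimal under inclusion.

By (1), ⟦τK′⟧ = ⟦τK⟧ for every τ. Let L ⊆ K′ be minimal such that σL covers e. No proper restriction τ of σ makes τK′ cover e. Hence names(L) = C and (L,σ) is tight. As ⟦L⟧ ⊆ ⟦K′⟧ = ⟦K⟧, the choice of K gives ⟦L⟧ = ⟦K⟧.

Next, L is generic. To see this, give every occurrence of a name in L its own new name. This produces a generic L₁ and a map ρ that sends its clauses bijectively onto those of L. Omitting a name of L₁ omits a clause, so (L₁, σ∘ρ) is tight by the minimality of L. Therefore L₁ has at most |C| names, and no name occurs twice in L.

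Finally, L has exactly one clause. It is non-empty by the choice of e. If it had two or more, then C would split into two non-empty parts with the names of each clause inside one part. Let τ₁ and τ₂ be the restrictions of σ to these parts. Then τ₁K′ ∪ τ₂K′ includes σL, and so covers e. By (1), either τ₁K or τ₂K covers e. This contradicts tightness.

So L = {h}, the template of h is in M\*, and h₀ = σh is as required. ∎

### 5.2 Kernel Sets and Predicate Invention

Width counts clauses, whereas Kernel Sets count ground instances. The two are linked as follows.

Write a named template t as A :- D, R, where D consists of the atoms containing #. Let Ȳ list the variables of D. A *trigger* is a pair (t,ū), where ū is a tuple of ground terms for Ȳ. Its *residue* is the clause A :- R with ū substituted for Ȳ.

A clause h with template t *fires* (t,ū) in e if D, with the names of h for # and ū for Ȳ, is included in the body of e. A set of triggers *suffices* for (G,e) if B, G and their residues together entail e. Descriptive atoms are never derived. So a hypothesis with core G covers e iff the triggers that it fires in e suffice for (G,e).

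**Proposition 7 (Triggers).** *Let T have width at most w, and let H have core G and cover e. Then some set of at most w triggers fired by H in e suffices for (G,e).*

*Proof.* Let (t_i,ū_i), for i ∈ [m], be the finitely many fired triggers, and let h_i ∈ H fire the ith. Choose clauses g_i with templates t_i so that {g₁,…,g_m} is generic and has no name in common with e. Let ρ send each g_i to h_i.

Form e′ by adding to the body of e the atoms D of each g_i, with ū_i for Ȳ. Each new name occurs in exactly one atom of e′. So g_i fires exactly the trigger (t_i,ū_i) in e′. Hence G ∪ {g₁,…,g_m} covers e′, and at most w of the g_i are needed. Their triggers suffice for (G,e′).

Applying ρ to the derivation turns e′ into e, and leaves B, G and the residues unchanged. So the same triggers suffice for (G,e). ∎

Recall that a *Kernel Set* of B and e is a ground theory with two properties [RBR03]. Its body atoms follow from B and the body of e. Its head atoms, with B and the body of e, entail the head of e.

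**Proposition 8 (Width and Kernel Sets).** *Suppose every template is named and every head variable of a template occurs in one of its atoms containing #. Then the width is the least w, if there is one, such that whenever H covers e, at most w ground instances of clauses of H cover e. In particular, the width is at most 1 iff Bottom Generalisation is complete.*

*Suppose also that no body predicate of a template is, or depends through B on, a head predicate of a template. Then every minimal covering set of ground instances is a Kernel Set.*

*Proof.* Every residue has a ground head. A derivation that derives each atom in only one way therefore needs at most one ground instance for each trigger. So Proposition 7 bounds the number of ground instances by the width. The reverse bound is immediate. The claim about Bottom Generalisation follows from the two facts about Bot(B,e) in Section 2.1.

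In a minimal covering set every instance is used, so all its body atoms are derivable. Under the further assumption, their derivations use only B and the body of e. ∎

**Theorem 3 (Change of Representation).** *For every task T the following are equivalent.*

*(a) T has finite width.*

*(b) T is expressed by a task T′ for which Bottom Generalisation is complete.*

*(c) (T,T′) is modular for some task T′.*

*If T is function-free, the task in (b) can be chosen function-free.*

*Proof.* That (c) implies (a) is Proposition 5(b). Under (b), a union of T′-hypotheses covers only examples covered by one of them. So (b) implies (c).

Now let T have width w. Consider each tuple s = (G,t₁,…,t_j), where G is a core, 0 ≤ j ≤ w, and the t_i are named templates, with repetition allowed. Write t_i as A_i :- D_i, R_i. Rename variables so that the t_i share none with each other or with B ∪ G. Let Z̄ be the concatenation Ȳ₁…Ȳ_j.

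Introduce a new predicate fire_s, and a new predicate p_s for each non-descriptive predicate p. For each s, the theory B′ contains:

- every clause of B ∪ G ∪ {A_i :- R_i | i ∈ [j]}, with each non-descriptive atom p(ā) replaced by p_s(ā,Z̄);
- the clause p(X̄) :- p_s(X̄,Z̄), fire_s(Z̄), for each target predicate p.

For each s, the bias M′ contains the template

fire_s(Z̄) :- D₁, …, D_j.

Let T′ = (B′,M′), and let e have head p(ā). The arguments Z̄ are the same throughout any derivation of an atom p_s. So p_s(ā,ū₁…ū_j) follows from B′ and the body of e iff the triggers (t_i,ū_i) suffice for (G,e).

Target predicates occur in no body of T′, and fire_s occurs only in the bodies of the second kind of clause. So any derivation of p(ā) uses exactly one ground instance of one hypothesised clause. Hence Bottom Generalisation is complete for T′.

A T′-clause for s amounts to a sequence h₁,…,h_j of T-clauses with templates t₁,…,t_j. It covers e iff each h_i fires a trigger in e such that these j triggers suffice for (G,e). Given a T-hypothesis H with core G, take the T′-clauses for G and all sequences of at most w named clauses of H. By Proposition 7 they cover exactly ⟦H⟧. Thus T′ expresses T. ∎

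The incompleteness of contrapositive reasoning found in [RBR03] also disappears in T′. The required head atom fire_s(ū) is obtained from the contrapositive fire_s\*(Z̄) :- p_s(X̄,Z̄), p\*(X̄), whose subgoal p_s depends on no hypothesised clause. So this atom belongs to the idealised StartSet of [RBR03, Definition 7].

### 5.3 The Classification

A task is *PAC learnable* if an algorithm with the following behaviour exists. It is given n, ε and δ, and receives examples of length at most n over a known set of n names. These are drawn from an arbitrary distribution and labelled by an unknown hypothesis over the same names. In time polynomial in n, 1/ε and 1/δ, and with probability at least 1 − δ, it returns a polynomial-time classifier with error at most ε. The learning is *proper* if the classifier is a hypothesis of the task.

One statement below uses the *local generator assumption* of Daniely and Vardi [DV21]. Consider n^s independent random k-tuples S of distinct indices in [n]. They may be labelled by P(x_S), for a predicate P : {0,1}^k → {0,1} and a uniformly random x ∈ {0,1}^n, or by independent random bits. The assumption is that for every s > 1 there are k and P such that no probabilistic polynomial-time algorithm distinguishes the two cases with advantage above 1/3.

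**Theorem 4 (Trichotomy).** *Every task T in the sense of Definition 1 belongs to exactly one of the following classes. Upper bounds count coverage tests as single steps.*

*I. T is clausewise. Then FIT(T) is solved in polynomial time by the loop in Figure 1.*

*II. T has finite width and is not clausewise. Then FIT(T) is NP-hard, but FIT(T,T′) is polynomial for some T′ on which Bottom Generalisation is complete.*

*III. T has infinite width. Then FIT(T,T′) is NP-hard for every task T′ that expresses T.*

*Now let T be function-free. In class I it is properly PAC learnable. In class II it is PAC learnable, but not properly unless RP = NP. In class III it is not PAC learnable, under the local generator assumption.*

*Proof.* A clausewise task has finite width by Theorem 2 and Proposition 5(b). So the classes partition the tasks. The statements about fitting follow from Theorems 1, 2 and 3.

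A fixed task has 2^{poly(n)} hypotheses over n names. So fitting a polynomial number of random examples yields a PAC learner [BEHW87]. This gives the positive results for classes I and II.

For the negative result in class II, use the argument of [PV88]. Run a proper learner on the uniform distribution over a sample from Proposition 4, with ε smaller than the weight of one example, and check its output. This puts 3-SAT in RP.

Finally, let T have infinite width and suppose it is PAC learnable. Take any predicate P. A constant predicate is trivially distinguishable, so assume P is not constant. Write P in CNF. Repeating conjuncts if necessary, arrange that their number q is the number of named clauses in some minimal cover.

Apply Proposition 2 with q rows and with 2n columns indexed by [n]×{0,1}. For x ∈ {0,1}^n and S = (i₁,…,i_k), put

X = {(j,(i,x_i)) : j ∈ [q], i ∈ [n]},

A = {(j,(i_u,b)) : the jth conjunct contains the literal "argument u equals b"}.

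Then H_X covers e_A iff P(x_S) = 1, and e_A can be computed from S without knowing x.

The number of names and the length of e_A are bounded by polynomials in n whose degrees do not depend on P. So with ε = δ = 1/20, and for large n, the learner uses at most n^c examples, where c ≥ 1 does not depend on P.

Take s = c + 1. Train the learner, under a polynomial time limit, on all but the last labelled tuple. Accept if it predicts the last label. The probability of acceptance is at least 0.9 for labels P(x_S), and at most 0.5 for random labels. This holds for every P, which contradicts the assumption. ∎

The following examples are adapted from [RBR03]. In each, *has* is a descriptive predicate that supplies the open vocabulary.

**Example 1 (Fast Food).** Let *meal* be the target and let *offer* be descriptive, with

- B = { meal(X) :- fries(X), burger(X);  burger(X) :- fries(X), offer(X) },
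- M = { fries(X) :- has(X,#) }.

A derivation of meal(a) uses fries(a) twice, but one clause provides both uses. The width is 1 and the task is in class I. So the merge that defeats Progol5 here reflects no computational difficulty.

**Example 2 (Academic).** Let *sad* be the target, with

- B = { sad(X) :- tired(X), poor(X) },
- M = { tired(X) :- has(X,#);  poor(X) :- has(X,#) }.

The width is 2. For a set S of names, let e_S be sad(a) :- has(a,c) (c ∈ S). Take three names. Label their two-element subsets positive and their singletons negative. Each positive example can be explained separately, but a solution would properly 2-colour a triangle. So the task is in class II.

Now add the template sad(X) :- has(X,#), has(X,#). The width is still 2, but the new template alone has width 1 and expresses every hypothesis. The enlarged task is in class I. Width by itself therefore does not separate the first two classes.

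**Example 3 (Even and Odd).** This is based on the example of Yamamoto [Yam97]. Let *odd* be the target, with

- B = { even(0);  even(s(X)) :- odd(X) },
- M = { odd(s(X)) :- even(X), has(X,#) }.

For distinct names c₁,…,c_k, consider the example

odd(s^{2k−1}(0)) :- has(0,c₁), has(s²(0),c₂), …, has(s^{2k−2}(0),c_k).

It has a minimal cover with k clauses. So the task is in class III.

## 6 Related Work

The hypotheses derivable by Bottom Generalisation were characterised in [Yam99], and those derivable from Kernel Sets in [RBR04]. Larger hypothesis spaces are reached by CF-Induction [Ino04], Induction on Failure [KBR09] and MC-TopLog [MLT12]. Those results concern which hypotheses a procedure can derive. The present results concern what any procedure must pay to find one. Top program construction [PM21] gains efficiency by testing clauses individually against the negative examples, as Figure 1 does. For the tasks considered here, Theorems 1 and 2 show that this strategy, after pruning the bias and fixing the core, solves every polynomial-time case unless P = NP.

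The complexity of ILP has mostly been studied for classes of clauses, with the background knowledge varying as part of the problem [DMR92, Coh95, GLS99]. Examples that carry their own descriptions are used in [Coh95]. Complete classifications of fitting and learning are known for propositional formulas over a fixed basis of connectives. These are surveyed and extended by ten Cate [Cat26]. No earlier classification over all fixed first-order background theories and template sets of the present kind is known to the author.

The closest individual results are propositional. Example 2 is essentially the dual of 2-term DNF, whose proper learning was shown to be hard by Pitt and Valiant [PV88]. The construction in Theorem 3 is a first-order counterpart of their use of k-CNF to learn k-term DNF. Hardness persists for various enlarged hypothesis classes [ABF+08]. In particular, Khot and Saket [KS08] prove it for any constant number of terms, even for weak learning. Theorem 1 does not address weak learning. It does treat every pair of tasks, and it identifies all the cases in which enlarging the representation helps. The last part of the proof of Theorem 4 follows the encoding of local generators by Daniely and Vardi [DV21], with Proposition 2 transferring it to an arbitrary task of infinite width.

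Two ideas come from constraint satisfaction. Modularity resembles the independence properties that govern disjunctive constraints [BJR02]. The use of bounded lists along chains of layers in Proposition 4 follows the hardness method of Brandts, Wrochna and Živný [BWZ21], in the combinatorial form of [BK22].

## 7 Conclusion

For the tasks of Definition 1, this paper has located the boundary of efficient multi-clause learning. Unless P = NP, fitting in the given representation is tractable only when the task reduces to single-clause covering. If boundedly many clauses suffice for each example, predicate invention restores tractability and makes Bottom Generalisation complete. If no such bound exists, fitting is NP-hard in every representation of the same kind.

The restriction on # cannot simply be dropped. Take the theory of Example 2 with the templates tired(#) and poor(#), and make all three predicates targets. Every coverable example has a unique minimal cover, so fitting is easy. Yet the sample with positive examples tired(c) and poor(c) and negative example sad(c) is piecewise solvable and has no solution. A classification that allows open-ended constants in heads therefore needs a different criterion.

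Two further questions remain. The proofs use monotonicity throughout, so they do not apply to negation as failure. Also, no procedure has been given for deciding the class of a task, and it would be useful to find natural families of recursive theories for which one exists.

## References

- [ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74(1), 2008.
- [BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.
- [BJR02] M. Broxvall, P. Jonsson and J. Renz. Disjunctions, independence, refinements. *Artificial Intelligence*, 140, 2002.
- [BK22] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of SODA*, 2022. Numbering as in arXiv:2107.09423.
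- [BWZ21] A. Brandts, M. Wrochna and S. Živný. The complexity of promise SAT on non-Boolean domains. *ACM Transactions on Computation Theory*, 13(4), 2021.
- [Cat26] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.
- [Coh95] W.W. Cohen. Pac-learning recursive logic programs: negative results. *Journal of Artificial Intelligence Research*, 2, 1995.
- [DMR92] S. Džeroski, S.H. Muggleton and S. Russell. PAC-learnability of determinate logic programs. In *Proceedings of COLT*, 1992.
- [DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021. arXiv:2101.08303.
- [GLS99] G. Gottlob, N. Leone and F. Scarcello. On the complexity of some inductive logic programming problems. *New Generation Computing*, 17(1), 1999.
- [Ino04] K. Inoue. Induction as consequence finding. *Machine Learning*, 55(2), 2004.
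- [KBR09] T. Kimber, K. Broda and A. Russo. Induction on failure: learning connected Horn theories. In *Proceedings of LPNMR*, 2009.
- [KS08] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *Proceedings of FOCS*, 2008.
- [MB00] S.H. Muggleton and C.H. Bryant. Theory completion using inverse entailment. In *Proceedings of ILP*, 2000.
- [MLT12] S.H. Muggleton, D. Lin and A. Tamaddoni-Nezhad. MC-TopLog: complete multi-clause learning guided by a top theory. In *Proceedings of ILP 2011*, 2012.
- [Mug95] S.H. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13, 1995.
- [PM21] S. Patsantzis and S.H. Muggleton. Top program construction and reduction for polynomial time meta-interpretive learning. *Machine Learning*, 110, 2021.
- [PV88] L. Pitt and L.G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4), 1988.
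- [RBR03] O. Ray, K. Broda and A. Russo. Hybrid abductive inductive learning: a generalisation of Progol. In *Proceedings of ILP*, 2003.
- [RBR04] O. Ray, K. Broda and A. Russo. Generalised Kernel Sets for inverse entailment. In *Proceedings of ICLP*, 2004.
- [Yam97] A. Yamamoto. Which hypotheses can be found with inverse entailment? In *Proceedings of ILP*, 1997.
- [Yam99] A. Yamamoto. An inference method for the complete inverse of relative subsumption. *New Generation Computing*, 17(1), 1999.
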